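\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sJ}{\mathbb{J}}
\newcommand{\sC}{\mathbb{C}}
\newcommand{\rmP}{\mathbf{P}}
\newcommand{\rmV}{\mathbf{V}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\PiD}{\Pi_{\mathrm{det}}}
\newcommand{\conv}{\mathrm{Conv}}

\title{Why Do Neighboring Policies on the Pareto Front\\ Differ in Only One State?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discounted multi-objective Markov Decision Process (MO-MDP), the achievable returns form a polytope, and the Pareto front can be computed by walking along its edges. The walk rests on a theorem of Li, Ju and Shroff: for almost all transitions and rewards, the two ends of an edge come from deterministic policies that disagree in a single state. Their proof takes several pages and uses hitting times, derivatives of matrix inverses, and a dimension count in three cases. We give a self-contained proof in less than a page. A telescoping sum shows that every change of action available on an edge has its advantage vector parallel to that edge. A $2\times2$ determinant shows that, almost surely, no two such vectors are parallel. The result is also slightly stronger than the original: it holds for \emph{every} transition kernel, and it identifies all stationary policies whose returns lie on the edge.
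\end{abstract}

\section{Introduction}
When a sequential decision problem has several competing objectives, there is usually no best policy. The decision maker needs the Pareto front, the set of returns at which no objective can be improved without harming another. With $S$ states and $A$ actions there are $A^S$ deterministic policies, so comparing all of them is impractical.

Li, Ju and Shroff~\cite{li} replaced this comparison by a local search. Their main theorem, the \emph{distance-one property} \cite[Theorem~1]{li}, says that deterministic policies joined by an edge of the return polytope almost surely differ in just one state. The neighbors of a vertex can then be found among $S(A-1)$ candidates.

To prove it, they follow the curve traced by the mixtures of two policies and show that it bends when the policies disagree in several states. The curve is a rational function of the mixing weight and the transition probabilities, and most of the proof is spent computing with it. This leads us to ask:
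\begin{center}
\textit{Can the distance-one property be read off from a single endpoint of the edge?}
\end{center}
It can. Changing the action of a policy in one state moves its return along the advantage vector of the new action. If an edge involved two such changes, both vectors would point along the edge. But each vector contains a reward that the other does not depend on, so they are almost never parallel.

This note makes two contributions:
\begin{enumerate}
\item \textbf{A Short Proof of the Distance-one Property}: The complete argument is Appendix~\ref{app:main}. It needs no Bellman optimality theory, no linear programming, and no structure theory of polytopes. From measure theory it uses Fubini's theorem and the fact that the zero set of a nonzero real polynomial is Lebesgue null.
\item \textbf{A Sharper Statement}: Only the reward has to be generic, so deterministic and sparse transition kernels are covered. The exceptional rewards lie in the zero sets of finitely many explicit quadratic polynomials. Outside them, each edge carries exactly two deterministic policies.
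\end{enumerate}

\section{Related work}
Earlier results on neighboring policies fall into two groups. The first works with returns or value functions. Dadashi et al.~\cite{dadashi} showed that varying a policy in one state moves its value function along a line segment. Li, Ju and Shroff~\cite{li} obtained the theorem that we reprove. The closest later result is due to Sheebaelhamd et al.~\cite[Theorem~2.1]{sheebaelhamd}. Without any genericity assumption, they join neighboring Pareto optimal policies that differ in $k$ states by $k$ single-state changes through Pareto optimal policies. This is close in content to the deterministic step of our proof, but it does not assert that $k=1$ almost surely.

The second group works with the polytope of occupancy measures~\cite{altman,puterman}. Under a positivity assumption, M\"uller and Mont\'ufar~\cite{muller} showed that this polytope has the same face structure as the product of the action simplices. Mifrani and Noll~\cite{mifrani} used its finite-horizon version to enumerate Pareto optimal deterministic policies. Luo and Pappas~\cite[Theorem~1(c)]{luo} gave an average-cost distance-one statement, with adjacency taken in the occupancy polytope. The return polytope is a linear image of the occupancy polytope, and one of its edges can be the image of a face of higher dimension (Remark~\ref{rem:example}). These results therefore need a further argument to yield the theorem of~\cite{li}.

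Our tools are classical. Lemma~\ref{lem:pd} is the performance difference identity of Kakade and Langford~\cite{kakade}, applied to each objective. Recognizing optimal policies by the signs of their advantages goes back to policy iteration~\cite{howard,puterman}. In linear programming terms, advantages are reduced costs, and our genericity condition is a form of dual nondegeneracy. Excluding ties by discarding a null set of rewards is also familiar; see, for example,~\cite{turner}. Our contribution is the observation that these tools, applied at one endpoint, prove the whole theorem.

\section{Advantage vectors on MO-MDP}
We fix the setting, which is that of~\cite{li}, and then state the identity on which the proof rests.

\subsection{Preliminaries on MO-MDP}
An MO-MDP $(\mathcal S,\mathcal A,\rmP,\vr,\gamma)$ has $S$ states, $A$ actions, a transition kernel $\rmP(s'|s,a)$, rewards $\vr(s,a)\in\R^D$, and a discount factor $0\le\gamma<1$. The initial state is drawn from a distribution $\mu$. The following assumption is in force throughout.

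\begin{assumption}[Initial coverage]\label{ass:mu}
$\mu(s)>0$ for every state $s$.
\end{assumption}

Let $\Pi$ be the set of stationary policies and $\PiD\subseteq\Pi$ the finite set of deterministic ones. A policy $\rho\in\Pi$ has a state transition matrix $\rmP^\rho$ and an expected one-step reward $\vr^\rho$. Its value function, return, and discounted visit counts are
\[
\rmV^\rho=(\mathbf I-\gamma\rmP^\rho)^{-1}\vr^\rho,\qquad
J^\rho=\sum_s\mu(s)\rmV^\rho(s)=\mathbb E_\rho\sum_{t\ge0}\gamma^t\vr(s_t,a_t),\qquad
d^\rho(s)=\sum_{t\ge0}\gamma^t\Pr\nolimits_\rho(s_t=s).
\]
The term $t=0$ gives $d^\rho(s)\ge\mu(s)>0$.

Write $\sJ=\{J^\rho:\rho\in\Pi\}$. A \emph{face} of $\sJ$ is the set of maximizers over $\sJ$ of a linear function $\vx\mapsto\vw^\top\vx$. An \emph{edge} is a face that is a line segment of positive length. The \emph{Pareto front} consists of the $\vx\in\sJ$ such that no other point of $\sJ$ is at least $\vx$ in every coordinate. The next classical fact explains this terminology. The proof of Theorem~\ref{thm:main} does not use it, but we include a proof in Appendix~\ref{app:local}.

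\begin{lemma}\label{lem:polytope}
$\sJ$ is the polytope $\conv\{J^\pi:\pi\in\PiD\}$, and its boundary contains the Pareto front.
\end{lemma}

When $D=1$, the boundary of $\sJ$ has at most two points and contains no edge, so there is nothing to prove. We assume $D\ge2$ from now on.

\subsection{Switches and Their Advantages}
A \emph{switch} of $\pi\in\PiD$ is a pair $(s,a)$ with $a\ne\pi(s)$. Let $\pi[s,a]$ be the deterministic policy that plays $a$ at $s$ and follows $\pi$ elsewhere. A policy $\rho$ \emph{uses} the switch if $\rho(a|s)>0$. The \emph{advantage vector} of $(s,a)$ is
\[
\vg^\pi(s,a)=\vr(s,a)+\gamma\sum_{s'}\rmP(s'|s,a)\rmV^\pi(s')-\rmV^\pi(s)\in\R^D .
\]

\begin{lemma}[Performance difference~\cite{kakade}]\label{lem:pd}
For all $\pi\in\PiD$ and $\rho\in\Pi$,
\begin{equation}\label{eq:pd}
J^\rho-J^\pi=\sum_{(s,a):\,a\ne\pi(s)}d^\rho(s)\,\rho(a|s)\,\vg^\pi(s,a).
\end{equation}
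In particular, for every switch $(s,a)$ of $\pi$,
\begin{equation}\label{eq:one}
J^{\pi[s,a]}-J^\pi\ \text{ is a positive multiple of }\ \vg^\pi(s,a).
\end{equation}
\end{lemma}
The proof is a telescoping sum and is given in Appendix~\ref{app:main}.

\section{Why does the distance-one property hold?}
This section states the main theorem and then the consequence that justifies a local search.

\subsection{Distance-one Property of the Edges}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:mu}, the following holds for every kernel $\rmP$ and Lebesgue-almost every reward $\vr$, and also for almost every pair $(\rmP,\vr)$. For each edge $E$ of $\sJ$, exactly two deterministic policies have their returns on $E$. They differ in exactly one state, and their returns are the endpoints of $E$. The stationary policies with returns on $E$ are precisely the convex combinations of these two.
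\end{theorem}

This contains \cite[Theorem~1]{li}. It applies to all edges, Pareto optimal or not, and it remains true if rewards are restricted to be nonnegative.

\paragraph{Proof Sketch}
There are two steps, written out in Appendix~\ref{app:main}. (1) The value $\rmV^\pi$ does not depend on the rewards of the switches of $\pi$. Their advantage vectors can therefore be varied independently, and almost surely no two are parallel. (2) Take a deterministic policy $\pi$ with return on $E$. By Lemma~\ref{lem:pd}, if another policy on $E$ uses a switch of $\pi$, then making that switch alone keeps the return on $E$. Its advantage vector is thus parallel to $E$. By step (1), there is only one such switch.

\begin{remark}\label{rem:example}
Some rewards must be excluded. Take two actions, paying $(1,0)$ and $(0,1)$ in every state. For any $\rmP$, the set $\sJ$ is a single edge. Its endpoints are attained only by the two constant policies, which differ in all $S$ states.
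\end{remark}

\subsection{Locality Property at a Vertex}
The same identity recovers the statement about neighboring vertices in \cite[Theorem~2]{li}. The proof is in Appendix~\ref{app:local}.

\begin{proposition}\label{prop:local}
Let $\pi\in\PiD$, and let $\sC$ be the convex hull of $J^\pi$ and all the returns $J^{\pi[s,a]}$. The sets $\sJ-J^\pi$ and $\sC-J^\pi$ generate the same convex cone, namely the cone generated by the advantage vectors of the switches of $\pi$. If $J^\pi$ is a vertex of $\sJ$ and $\vr$ lies outside the null set of Theorem~\ref{thm:main}, then $\sJ$ and $\sC$ have the same edges at $J^\pi$.
\end{proposition}

\section{Proof Comparison}
Table~\ref{tab:compare} sets our argument beside the original one. The saving has two sources. Changing one state at a time moves the return in a known direction, so there is no curve to analyze. Varying $\vr$ while keeping $\rmP$ fixed makes that direction a linear function of the parameters, so a single test reward establishes genericity.

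\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.22\linewidth}p{0.41\linewidth}p{0.27\linewidth}}
\toprule
Task & \cite[Appendices C and D]{li} & Appendix~\ref{app:main}\\
\midrule
Find the policies on an edge & Occupancy polytope, Bellman optimality, and the set of all optimal policies & Signs of the terms in \eqref{eq:pd}\\
Analyze their mixtures & Hitting-time decomposition, block matrices, and derivatives of an inverse & Not needed\\
Show that exceptions are null & Dimension counts in three cases, according to the rank of a matrix & A $2\times2$ determinant, evaluated at one reward\\
\bottomrule
\end{tabular}
\end{table}

A proof could also be assembled from the results on occupancy measures~\cite{altman,muller}. One would identify policies with the nonnegative solutions of the flow equations, determine the faces of that polytope, and show that a generic reward maps no face of dimension at least two into a line. The last of these tasks is comparable to our step (1). The first two are replaced here by a telescoping sum and a sign check.

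\section{Conclusion and Future Directions}
The distance-one property holds because an edge has only one direction, while different switches almost surely have different directions. This explanation works for every transition kernel. Our test reward does require that the rewards of different state-action pairs can vary independently. It would be useful to know for which restricted reward families, such as those that are linear in a few features, the determinants in the proof remain nonzero polynomials.

\appendix
\newpage
\section{Distance-one Property}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:pd}]
Along a trajectory of $\rho$ started from $\mu$, the values of $\pi$ telescope:
\[
\sum_{s,a}d^\rho(s)\rho(a|s)\vg^\pi(s,a)
=\mathbb E_\rho\sum_{t\ge0}\gamma^t\bigl(\vr(s_t,a_t)+\gamma\rmV^\pi(s_{t+1})-\rmV^\pi(s_t)\bigr)
=J^\rho-J^\pi .
\]
The terms with $a=\pi(s)$ vanish because $\rmV^\pi=\vr^\pi+\gamma\rmP^\pi\rmV^\pi$. For $\rho=\pi[s,a]$, only the term $(s,a)$ remains, and its coefficient is $d^\rho(s)>0$.
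\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(1) Almost surely, no two switches of a policy have parallel advantage vectors.}
Fix $\rmP$, a policy $\pi\in\PiD$, and two distinct switches $(s,a)$ and $(s',a')$ of $\pi$. Let $\Delta$ be the $2\times2$ determinant formed by the first two coordinates of $\vg^\pi(s,a)$ and $\vg^\pi(s',a')$. Both vectors are linear in $\vr$, so $\Delta$ is a polynomial in $\vr$. Take $\vr(s,a)$ and $\vr(s',a')$ to be the first two standard basis vectors, and all other rewards to be zero. Then $\pi$ collects no reward, so $\rmV^\pi=0$ and $\Delta=1$. Hence $\Delta$ is a nonzero polynomial, and its zero set is null.

Discard these finitely many null sets, one for each policy and pair of switches. Each $\Delta$ is continuous in $(\rmP,\vr)$, so the discarded pairs $(\rmP,\vr)$ form a closed set, which is null by Fubini's theorem.

\medskip\noindent
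\textbf{(2) Each edge comes from exactly one switch.}
Let $E$ be an edge, given as the set of maximizers of $\vw^\top\vx$ over $\sJ$. Choose $\pi$ to maximize $\vw^\top J^\pi$ over the finite set $\PiD$. By \eqref{eq:one}, every switch of $\pi$ satisfies $\vw^\top\vg^\pi(s,a)\le0$. Call the switch \emph{tight} if equality holds. Since $d^\rho>0$, identity \eqref{eq:pd} gives $\vw^\top J^\rho\le\vw^\top J^\pi$ for all $\rho\in\Pi$, with equality exactly when every switch that $\rho$ uses is tight. Thus $J^\pi\in E$, and
\begin{equation}\label{eq:tight}
J^\rho\in E\quad\Longleftrightarrow\quad\text{every switch that $\rho$ uses is tight}.
\end{equation}

If $(s,a)$ is tight, then $J^{\pi[s,a]}\in E$ by \eqref{eq:tight}, so $\vg^\pi(s,a)$ is a multiple of the direction of $E$ by \eqref{eq:one}. Two tight switches would therefore give $\Delta=0$, which we have excluded. With no tight switch, $E$ would be the single point $J^\pi$. So there is exactly one tight switch $(s,a)$. By \eqref{eq:tight}, the policies with returns on $E$ are the convex combinations of $\pi$ and $\sigma=\pi[s,a]$. Among them only $\pi$ and $\sigma$ are deterministic, and these differ only at $s$.

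Finally, \eqref{eq:pd} places $E$ in the ray $\{J^\pi+c\,\vg^\pi(s,a):c\ge0\}$. Hence $J^\pi$ is an endpoint of $E$ and $\vg^\pi(s,a)\ne0$, so $J^\sigma\ne J^\pi$. We could have chosen the maximizer $\sigma$ in place of $\pi$, so $J^\sigma$ is the other endpoint.
\end{proof}

\section{Polytope and Locality Properties}\label{app:local}
Nothing in this appendix is used in Appendix~\ref{app:main}.

\begin{proof}[Proof of Lemma~\ref{lem:polytope}]
The inequality $\vw^\top J^\rho\le\vw^\top J^\pi$ in step (2) was derived without any condition on $\vw$ or $\vr$. So every linear function attains its maximum over $\sJ$ at a deterministic policy. By the separating hyperplane theorem, $\sJ\subseteq\conv\{J^\pi:\pi\in\PiD\}$.

For the converse we use the standard mixing of occupancy measures~\cite{altman}. Given convex weights $(\lambda_\pi)_{\pi\in\PiD}$, put
\[
x(s,a)=\sum_\pi\lambda_\pi d^\pi(s)\pi(a|s),\qquad d(s)=\sum_ax(s,a)>0,\qquad \rho(a|s)=x(s,a)/d(s).
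\]
Averaging the equations $d^\pi=\mu+\gamma(\rmP^\pi)^\top d^\pi$ gives $d=\mu+\gamma(\rmP^\rho)^\top d$, whose unique solution is $d^\rho$. Therefore $J^\rho=\sum_{s,a}x(s,a)\vr(s,a)=\sum_\pi\lambda_\pi J^\pi$.

An interior point of $\sJ$ can be increased in every coordinate without leaving $\sJ$, so it is not on the Pareto front.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $K$ be the convex cone generated by the advantage vectors of the switches of $\pi$. By Lemma~\ref{lem:polytope} and \eqref{eq:pd}, we have $\sC-J^\pi\subseteq\sJ-J^\pi\subseteq K$. By \eqref{eq:one}, the set $\sC-J^\pi$ already generates $K$. This proves the first claim.

If $J^\pi$ is a vertex of $\sJ$, it is also a vertex of $\sC$, and the edges of either polytope at $J^\pi$ are its intersections with the extreme rays of $J^\pi+K$. By Theorem~\ref{thm:main}, such a ray meets $\sJ$ in a segment from $J^\pi$ to some $J^{\pi[s,a]}$. This segment lies in $\sC$, and $\sC\subseteq\sJ$, so the ray meets $\sC$ in the same segment.
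\end{proof}

\end{document}
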